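# Delayed Matrix Exponential Updates: On-line Kernel Prediction at Fixed Accuracy in Subpolynomial Time per Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly the entries of an $n\times n$ kernel matrix with bounded diagonal can be predicted on-line. Matrix exponentiated gradient updates reach average regret $\varepsilon$ after about $n/\varepsilon^2$ trials, but known implementations spend at least order $n$ time on each trial. We give a randomized algorithm that needs $n^{1+o(1)}/\varepsilon^2$ trials and only $n^{o(1)}/\varepsilon^2$ worst-case time per trial. Its guarantee holds against an adaptive adversary. These bounds assume exact real arithmetic, instances with $n^{o(1)}$ nonzero entries, and a horizon and inverse accuracy polynomial in $n$. The learner is improper: it competes with positive semidefinite matrices but need not predict with one. The algorithm postpones matrix exponentials at several time scales and controls each delay by the Golden–Thompson inequality. We apply it to learn $n$ Euclidean points with polynomially bounded aspect ratio from distance measurements. It makes $n^{1+o(1)}/\varepsilon^2$ predictions with relative error above $\varepsilon$, which is optimal up to the factor $n^{o(1)}$ for $\varepsilon\ge n^{-1/2}$.

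## 1 Introduction

A distance measurement involves two objects, and so concerns only four entries of a kernel matrix. Tsuda, Rätsch and Warmuth [1] introduced the *Matrix Exponentiated Gradient* (MEG) update and used it to learn kernels from such measurements. Each measurement, however, changes the whole parameter matrix and costs $O(n^3)$ operations.

This expense buys a large statistical gain. Learning each entry separately by gradient descent takes constant time per trial, but needs order $n^2/\varepsilon^2$ trials to reach average regret $\varepsilon$. Hazan, Kale and Shalev-Shwartz [2] showed that an MEG algorithm needs only $O(n\log n/\varepsilon^2)$ trials, and obtained similar bounds for cuts and rankings. Christiano [3] removed the logarithm for cuts by using semidefinite programming.

Much work has gone into making such updates cheaper. Hazan, Kale and Warmuth [4] asked for $O(n^2)$ time per trial. The sketches of Allen-Zhu and Li [5] and Carmon et al. [6] avoid eigendecompositions, but still multiply a matrix by dense vectors in every trial. Sublinear update times are known with weaker mistake bounds [7], or when entries of an incoherent low-rank matrix arrive uniformly at random [8]. We know of no earlier algorithm that has almost optimal regret on arbitrary sequences and takes $n^{1-\Omega(1)}$ time per trial.

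In this paper we show that almost all of the statistical gain is available at almost none of the cost. For predicting entries of a kernel with diagonal at most one, the comparison is as follows. The horizon and $1/\varepsilon$ are polynomial in $n$. As in [2], the learner may predict with a matrix outside the comparison class.

| Algorithm | Trials for average regret $\varepsilon$ | Time per trial |
|---|---|---|
| Entrywise gradient descent | $O(n^2/\varepsilon^2)$ | $O(1)$ |
| MEG, as used in [2] | $O(n\log n/\varepsilon^2)$ | $\tilde O(n^3)$ |
| This paper, any fixed $\mu>0$ | $n(\log n)^{O(1/\mu)}/\varepsilon^2$ | $O(n^{\mu}/\varepsilon^2)$ |
| This paper | $n^{1+o(1)}/\varepsilon^2$ | $n^{o(1)}/\varepsilon^2$ |

Our *delayed MEG update* collects recent gradients in a sparse matrix $B$ without exponentiating them. If $B$ has small spectral norm, the Golden–Thompson inequality bounds its effect on the MEG potential by a quadratic function of $B$. The gradient of that quadratic can be maintained locally. To keep $\|B\|$ small, we use a second MEG potential with a larger learning rate and a shorter memory. That potential is delayed in turn, and the recursion ends at single trials. The learner predicts with the gradient of the sum of all these potentials.

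Several ingredients come from earlier work. Gaussian sketches of matrix exponentials were used by Arora and Kale [9]. Exponential potentials with a variance correction were used for matrix prediction by Foster, Rakhlin and Sridharan [10]. Rebuilding at several time scales goes back to Bentley and Saxe [11], and interleaving learners to hide a delay to Weinberger and Ordentlich [12]. Our clipping step is a form of the reduction of Cutkosky and Orabona [13]. The new element is the hierarchy in which each potential justifies the quadratic approximation of the next.

## 2 The Golden–Thompson Inequality with a Sketch

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|$ for the Euclidean and spectral norms. For symmetric $A$ and $Z$, the Golden–Thompson inequality [14] states that
$$\operatorname{tr}\exp(A+Z)\le\langle\exp A,\exp Z\rangle .$$

For a positive definite $N\times N$ matrix $W$, define $|z|_W=\sum_i|z_i|\sqrt{W_{ii}}$. The triangle inequality gives $\|W^{1/2}z\|\le|z|_W$. We call $V\in\mathbb R^{N\times k}$ a *$\zeta$-sketch* of $W$ if
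$$\big|\,\|V^\top z\|-\|W^{1/2}z\|\,\big|\le\zeta|z|_W\qquad\text{for all }z\in\mathbb R^N. \tag{1}$$
Since (1) covers every $z$, it remains valid for vectors chosen after seeing $V$.

To construct sketches we use the matrix deviation inequality [15]. Let $\Omega\in\mathbb R^{N\times k}$ have independent standard normal entries, and let $\mathcal T\subset\mathbb R^N$ be bounded. For $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{z\in\mathcal T}\big|\|\Omega^\top z\|-\sqrt k\|z\|\big|\le C\Big(\mathbb E\sup_{z\in\mathcal T}\xi^\top z+u\sup_{z\in\mathcal T}\|z\|\Big). \tag{2}$$
Here $\xi$ is a standard normal vector and $C$ is an absolute constant.

**Lemma 2.1** *Let $L\ge\max(1,\ln 2N)$ and $0<\zeta<1$, and let $A$ be symmetric with $\|A\|\le2L$. For a sufficiently large absolute constant $C_1$, put*
$$m=\lceil 8L+\ln(3/\zeta)\rceil,\quad k=\lceil C_1L/\zeta^2\rceil,\quad F=\sum_{j<m}\frac{(A/2)^j}{j!},\quad V=\frac{F\Omega}{\sqrt k}. \tag{3}$$
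*Then $V$ is a $\zeta$-sketch of $W=\exp A$ with probability at least $1-2e^{-L}$.*

**Proof** On $[-L,L]$, the Taylor polynomial approximates the exponential with relative error at most $e^{2L}(eL/m)^m\le e^{2L-m}\le\zeta/3$. Hence
$$\big|\|Fz\|-\|W^{1/2}z\|\big|\le\tfrac\zeta3\|W^{1/2}z\|\le\tfrac\zeta3|z|_W .$$
The set $\mathcal T=\{Fz:|z|_W\le1\}$ is the convex hull of the $2N$ points $\pm Fe_i/\sqrt{W_{ii}}$, each of norm at most $2$. The expectation in (2) is therefore at most $2\sqrt{2\ln 2N}$. Taking $u=\sqrt L$ gives $\big|\|V^\top z\|-\|Fz\|\big|\le\frac{2\zeta}3|z|_W$ for all $z$. ∎

The next lemma bounds the effect of a whole batch of updates by a quadratic function of the batch.

**Lemma 2.2** *Let $0<\alpha\le1/12$ and $0<\theta\le1$. Let $V$ be an $(\alpha\theta/6)$-sketch of $W=\exp A$. Suppose that $B$ is symmetric, $\Gamma$ is diagonal, and*
$$\alpha\|B\|\le1,\qquad \theta\sum_j|B_{ij}|\le\Gamma_{ii}\le1\quad\text{for all }i .$$
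*Then*
$$\operatorname{tr}\exp(A+\alpha B-8\alpha^2\Gamma)\le Q:=\operatorname{tr}W+\alpha\langle VV^\top,B\rangle+4\alpha^2\langle VV^\top,B^2-\Gamma\rangle. \tag{4}$$

**Proof** Write $\zeta=\alpha\theta/6$, $\tilde W=VV^\top$, $w=\langle W,\Gamma\rangle$ and $Z=\alpha B-8\alpha^2\Gamma$. Since $Z\preceq I$, we have $\exp Z\preceq I+Z+Z^2$. Also
$$Z^2\preceq2\alpha^2B^2+128\alpha^4\Gamma^2\preceq2\alpha^2B^2+128\alpha^4\Gamma .$$
The Golden–Thompson inequality gives
$$\operatorname{tr}\exp(A+Z)\le\operatorname{tr}W+\alpha\langle W,B\rangle+2\alpha^2\langle W,B^2\rangle-(8-128\alpha^2)\alpha^2w. \tag{5}$$

We now replace $W$ by $\tilde W$. For the linear term, apply (1) to $z_\pm=\frac12(e_i/\sqrt{W_{ii}}\pm e_j/\sqrt{W_{jj}})$. Since $|z_\pm|_W\le1$, we get $|z_\pm^\top(\tilde W-W)z_\pm|\le3\zeta$. Subtracting the two quadratic forms yields
$$|\tilde W_{ij}-W_{ij}|\le6\zeta\sqrt{W_{ii}W_{jj}}\le3\zeta(W_{ii}+W_{jj}).$$
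Consequently,
$$\langle W,B\rangle\le\langle\tilde W,B\rangle+6\zeta w/\theta=\langle\tilde W,B\rangle+\alpha w .$$

For the quadratic term, Cauchy–Schwarz gives
$$\sum_i|Be_i|_W^2\le\sum_i\Big(\sum_j|B_{ij}|\Big)\Big(\sum_j|B_{ij}|W_{jj}\Big)\le w/\theta^2 .$$
Applying (1) to each column of $B$, we obtain
$$\langle W,B^2\rangle=\sum_i\|W^{1/2}Be_i\|^2\le2\langle\tilde W,B^2\rangle+2\zeta^2w/\theta^2=2\langle\tilde W,B^2\rangle+\alpha^2w/18 .$$

Substitute both estimates into (5). The coefficient of $\alpha^2w$ becomes $1+\alpha^2/9+128\alpha^2-8\le-6$. Finally, $4\langle\tilde W,\Gamma\rangle\le4(1+\zeta)^2w\le6w$, which proves (4). ∎

## 3 On-line Learning

In trial $t\le T$, the learner receives an instance $X_t\in\mathbb R^{n\times n}$, given as a list of at most $s$ nonzero entries whose absolute values sum to at most one. It predicts $\hat y_t\in[-1,1]$ and then receives $g_t\in[-1,1]$, usually the derivative of a loss at $\hat y_t$. The adversary may see every random number drawn so far. We charge unit time for a real arithmetic operation, an elementary function, or a normal sample.

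For $\beta,\tau\ge1$, call a matrix $U\in[-1,1]^{n\times n}$ *$(\beta,\tau)$-bounded* if $U_{ab}=x_a^\top x'_b$ for $2n$ vectors whose squared norms are each at most $\beta$ and sum to at most $\tau$. Up to constants, this is the decomposability condition of [2]. A kernel matrix with diagonal at most one is $(1,2n)$-bounded, whatever its rank.

The parameters of the algorithm are the horizon $T\ge2$, an integer depth $h\ge1$, numbers $\eta,\sigma\in(0,1]$, and a failure probability $\delta\in(0,1)$. Set
$$N=2(n+2T),\qquad L=3+\ln(4hNT^2/\delta),\qquad\gamma=(4L)^{h+1},$$
$$\theta=\eta\sigma,\qquad\kappa=\lceil T^{1/h}\rceil,\qquad\omega=\frac1{2hNT},\qquad\alpha_\ell=(4L)^{-\ell}.$$

**Copies** We work with symmetric $N\times N$ matrices. Half of the indices are *row indices* and half are *column indices*. At any time, each object has one index of each kind, called its current row copy and column copy. Let $\bar X_t$ be the symmetric matrix that has $X_t(a,b)/2$ in the two positions joining the row copy of $a$ to the column copy of $b$, and zero elsewhere. Heavily used copies will be replaced by fresh ones.

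**Accumulators** For $0\le\ell\le h$, divide the trials into consecutive *$\ell$-blocks* of length $\kappa^\ell$. Each level $\ell\ge1$ has two *accumulators*, both with rate $\alpha=\alpha_\ell$. Within an $\ell$-block they take turns being *active*, for one $(\ell-1)$-block each. An accumulator holds an exponent $A$ and pending sums $B,\Gamma$. Between trials it performs the following operations, in this order, when they are due.

- *Absorption.* When its turn ends, it sets $A\leftarrow A+\alpha B-8\alpha^2\Gamma$ and then $B=\Gamma=0$.
- *Reset.* When an $\ell$-block begins, it sets $A=B=\Gamma=0$.
- *Sketching.* When its turn begins, it takes up a matrix $V$ given by (3), with $\zeta=\alpha\theta/6$ and a fresh $\Omega$ drawn after $A$ was fixed.

**The delayed MEG update** Trial $t$ has three steps.

1. Summing over the $h$ active accumulators, define
$$G_t=\omega\sum\Big(\alpha VV^\top+4\alpha^2\big(BVV^\top+VV^\top B\big)\Big). \tag{6}$$
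Compute $p_t=\langle G_t,\bar X_t\rangle$, and predict the point $\hat y_t$ of $[-1,1]$ nearest to $p_t$.

2. Let $\tilde g_t=0$ if $g_t(p_t-\hat y_t)<0$, and $\tilde g_t=g_t$ otherwise. Define the *increment* $E_t$ and a diagonal matrix $\Lambda_t$ by
$$E_t=-\eta\tilde g_t\bar X_t,\qquad \Lambda_t(i,i)=\eta\max(|\tilde g_t|,\sigma)\sum_j|E_t(i,j)| .$$

3. Every active accumulator adds $E_t$ to $B$ and $\Lambda_t$ to $\Gamma$. Every current copy $i$ whose *load* $\sum_{u\le t}\Lambda_u(i,i)$ exceeds $1/2$ is replaced by an unused index of the same kind.

Neither $G_t$ nor $\exp A$ is ever formed explicitly.

**Theorem 3.1** *With probability at least $1-\delta$, the delayed MEG update satisfies, for all $t\le T$ and all $(\beta,\tau)$-bounded $U$ simultaneously,*
$$\sum_{u\le t}g_u\big(\hat y_u-\langle U,X_u\rangle\big)\le\frac{2\gamma\tau}\eta+2\gamma\beta\eta\sum_{u\le t}\max(g_u^2,\sigma^2). \tag{7}$$
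*Every trial takes time $O\big(s\,T^{1/h}\,\gamma^2\theta^{-2}\ln(\gamma/\theta)\big)$.*

We prove (7) in Section 3.1 and the time bound in Section 3.2.

### 3.1 Regret Bound

Give each accumulator the potential $Q$ of (4). An inactive accumulator has $B=\Gamma=0$, so its potential is $\operatorname{tr}\exp A$ and involves no sketch. Let $\Phi=\omega\sum Q$, summed over all $2h$ accumulators. We first analyze one trial and then the whole sequence.

**Lemma 3.2** *The following statements hold for every outcome of the sketches.*

*(a) We have $E_t^2\preceq\Lambda_t$, $\ \theta\sum_j|E_t(i,j)|\le\Lambda_t(i,i)$ and $\sum_{u\le t}\Lambda_u\preceq I$. In particular, $\|E_t\|\le1$.*

*(b) At most $2\eta^2\sum_{u\le t}\max(g_u^2,\sigma^2)\le2T$ copies are replaced in the first $t$ trials. Thus unused indices do not run out.*

*(c) We have $\langle G_t,E_t\rangle\le1$, and $g_t(\hat y_t-v)\le\tilde g_t(p_t-v)$ for all $v\in[-1,1]$.*

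*(d) Step 3 increases $\Phi$ by at most $\langle G_t,E_t\rangle$.*

**Proof** (a) Put $r_i=\sum_j|E_t(i,j)|$, so that $r_i\le\eta|\tilde g_t|/2$. By Cauchy–Schwarz and symmetry,
$$\|E_tz\|^2\le\sum_ir_i\sum_j|E_t(i,j)|z_j^2\le(\max_ir_i)\sum_jr_jz_j^2\le z^\top\Lambda_tz .$$
The second claim follows from $\theta=\eta\sigma$. A current copy starts a trial with load at most $1/2$ and gains at most $1/2$, which gives the third claim.

(b) Each replaced copy has load above $1/2$, and $\operatorname{tr}\Lambda_u\le\eta^2\max(g_u^2,\sigma^2)$.

(c) By construction, $\tilde g_t(p_t-\hat y_t)\ge0$. Hence
$$\langle G_t,E_t\rangle=-\eta\tilde g_tp_t\le-\eta\tilde g_t\hat y_t\le1 .$$
The same fact proves the second claim when $\tilde g_t=g_t$. Otherwise $\hat y_t=\pm1$ and $g_t$ has the opposite sign, so $g_t(\hat y_t-v)\le0=\tilde g_t(p_t-v)$.

(d) The potential of an active accumulator changes by exactly
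$$\big\langle\alpha VV^\top+4\alpha^2(BVV^\top+VV^\top B),\,E_t\big\rangle+4\alpha^2\langle VV^\top,E_t^2-\Lambda_t\rangle ,$$
where $B$ is the value before the step. The last term is nonpositive by (a). ∎

**Lemma 3.3** *With probability at least $1-\delta$, for all $t\le T$,*
$$\sum_{u\le t}\langle G_u,E_u\rangle\ge-1\qquad\text{and}\qquad\Big\|\sum_{u\le t}E_u\Big\|\le\gamma .$$

**Proof** At most $hT$ sketches are used, and each $\Omega$ is independent of the exponent to which it is applied. By Lemma 2.1, with probability at least $1-2hTe^{-L}\ge1-\delta$, every sketch whose exponent has norm at most $2L$ satisfies (1). Assume this event.

For an accumulator, let $S$ be the sum of the increments it has received since its last reset. Then
$$A+\alpha B-8\alpha^2\Gamma=\alpha S-8\alpha^2\Gamma' \tag{8}$$
for a diagonal matrix $\Gamma'$ with $0\preceq\Gamma'\preceq I$. We prove by induction that the following claims hold immediately after Step 3 of trial $t$.

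- (I) Every accumulator satisfies (4). In particular, $Q>0$.
- (II) $\Phi\le t/T+\sum_{u\le t}\langle G_u,E_u\rangle$.
- (III) Every accumulator satisfies $\alpha\|S\|\le L$.

*Claim (I).* For an inactive accumulator, (4) is an equality. Consider the active accumulator of level $\ell$. Its exponent is either zero or was formed after an earlier trial. By (8) and (III) for that trial, $\|A\|\le L+8\alpha^2\le2L$. Its sketch therefore satisfies (1).

The matrix $B-E_t$ is the sum of the earlier increments in the current $(\ell-1)$-block. It is zero if $t$ is the first trial of that block, as is always the case for $\ell=1$. Otherwise it is the sum of the two matrices $S$ of level $\ell-1$ after trial $t-1$. By (III) for that trial,
$$\|B\|\le\frac{2L}{\alpha_{\ell-1}}+1=\frac1{2\alpha_\ell}+1\le\frac1{\alpha_\ell}.$$
The conditions on $\Gamma$ in Lemma 2.2 follow from Lemma 3.2(a), and $\alpha_\ell\le1/12$ because $L\ge3$. Lemma 2.2 now gives (I).

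*Claim (II).* Initially $\Phi=2hN\omega=1/T$. Consider the operations between trials $t-1$ and $t$. An absorption replaces the right side of (4) by its left side, so it does not increase $Q$, by (I) for trial $t-1$. A reset replaces a positive $Q$ by $N$. Together these operations increase $\Phi$ by at most $2hN\omega=1/T$. Lemma 3.2(d) accounts for trial $t$ itself.

*Claim (III).* By (II) and Lemma 3.2(c), $\Phi\le1+T\le2T$. All potentials are positive, so (I) and (8) give
$$\exp\big(\alpha\lambda_{\max}(S)-8\alpha^2\big)\le Q\le2T/\omega=4hNT^2 .$$
Thus $\alpha\lambda_{\max}(S)\le L$. Every nonzero entry of $S$ joins a row index to a column index. The spectrum of $S$ is therefore symmetric about zero, and $\|S\|=\lambda_{\max}(S)$.

This completes the induction. The first assertion of the lemma follows from (II) and $\Phi>0$. Since $\kappa^h\ge T$, all trials lie in one $h$-block. Applying (III) to the two accumulators of level $h$ gives $\|\sum_{u\le t}E_u\|\le2L/\alpha_h\le\gamma$. ∎

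**Proof of (7)** Write $U_{ab}=x_a^\top x'_b$. Assign $x_a$ to every row copy of $a$ created so far, $x'_b$ to every column copy of $b$, and the zero vector to unused indices. Let $\bar U\succeq0$ be the Gram matrix of these $N$ vectors. Then $\langle\bar U,\bar X_u\rangle=\langle U,X_u\rangle$ for $u\le t$. By Lemma 3.2(b),
$$\operatorname{tr}\bar U\le\tau+2\beta\eta^2\sum_{u\le t}\max(g_u^2,\sigma^2).$$
Since $|\langle U,X_u\rangle|\le1$, Lemmas 3.2(c) and 3.3 give
$$\eta\sum_{u\le t}g_u\big(\hat y_u-\langle U,X_u\rangle\big)\le-\sum_{u\le t}\langle G_u,E_u\rangle+\Big\langle\bar U,\sum_{u\le t}E_u\Big\rangle\le1+\gamma\operatorname{tr}\bar U .$$
Divide by $\eta$ and use $1\le\gamma\tau$. ∎

### 3.2 Fast Implementation

Rows of matrices, loads and replaced copies are stored in balanced search trees. An access costs $O(\ln N)$, which is no more than the cost of reading a row of a sketch. A reset starts an empty tree.

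At level $\ell$, a sketch has $k_\ell=O(L\alpha_\ell^{-2}\theta^{-2})$ columns. These widths grow geometrically, so
$$\sum_\ell k_\ell=O\big(\gamma^2/(L\theta^2)\big).$$
Every Taylor polynomial has $m=O(L+\ln(\gamma/\theta))$ terms.

An active accumulator stores the nonzero rows of $BV$. Adding $E_t$ to $B$ requires $O(s)$ row operations. Its contribution to entry $(i,j)$ of (6) is determined by rows $i$ and $j$ of $V$ and $BV$. Steps 1–3 therefore cost $O(s\sum_\ell k_\ell)$.

It remains to compute the sketches. An exponent $A$ of level $\ell$ is stored as the list of its summands $\alpha E_u-8\alpha^2\Lambda_u$. This list contains $O(s\kappa^\ell)$ entries. Outside the indices occurring in it, $F$ acts as the identity. The corresponding rows of $V$ are independent normal vectors, which we draw and store when they are first needed. Horner's rule computes all other rows in time $O(s\kappa^\ell k_\ell m)$.

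No such computation is needed for the first turn after a reset, because $A=0$. Before each later turn, the accumulator is inactive for $\kappa^{\ell-1}$ trials with its exponent already fixed. We spread the computation evenly over those trials, at a cost of $O(s\kappa k_\ell m)$ each. Summing over levels gives $O(s\kappa\gamma^2\theta^{-2}\ln(\gamma/\theta))$ per trial. This completes the proof of Theorem 3.1. ∎

Step 1 changes nothing except which random rows have been revealed. It can therefore be run any number of times between updates, and only the updates count toward $T$.

## 4 Relative Loss Bounds

From now on, statements involving $n^{o(1)}$ assume that $T$, $\beta$, $1/\delta$ and the inverse accuracy parameters are bounded by a fixed polynomial in $n$. Then $L=O(\ln n)$, and the choice $h=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$ gives
$$\gamma,\ T^{1/h}\le\exp\big(O(\sqrt{\ln n\ln\ln n})\big)=n^{o(1)} .$$
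Alternatively, for fixed $\mu\in(0,1)$, a constant depth $h=O(1/\mu)$ gives $\gamma=(\ln n)^{O(1/\mu)}$. The factor $n^{o(1)}$ in the running times below then becomes $O(n^\mu)$.

Each corollary holds with probability at least $1-\delta$, simultaneously for all $(\beta,\tau)$-bounded $U$.

**Corollary 4.1** *Let the losses $f_t$ be convex and 1-Lipschitz on $[-1,1]$, and let $0<\varepsilon\le1$. In time $s\beta^2n^{o(1)}/\varepsilon^2$ per trial, the learner achieves*
$$\sum_{t\le T}f_t(\hat y_t)-\sum_{t\le T}f_t(\langle U,X_t\rangle)\le\varepsilon T+\frac{4\gamma^2\beta\tau}\varepsilon .$$

**Proof** Let $g_t\in[-1,1]$ be a subgradient of $f_t$ at $\hat y_t$. Apply (7) with $\sigma=1$ and $\eta=\varepsilon/(2\gamma\beta)$. ∎

Tuning $\varepsilon$ gives regret at most $4\gamma\sqrt{\beta\tau T}$. This is the bound of [2] with $\gamma$ in place of $\sqrt{\log n}$. For entries of a kernel with diagonal at most one, the tuned learner takes $n^{o(1)}(1+T/n)$ time per trial. Its regret is within a factor $n^{o(1)}$ of the lower bound $\Omega(\sqrt{nT})$, which holds for $T\ge n$ already for cuts [2].

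The corollary also applies to two problems studied in [2].

- In *on-line max-cut*, the comparators are $zz^\top$ with $z\in\{-1,1\}^n$. They are $(1,2n)$-bounded.
- In *on-line gambling*, $U_{ab}$ indicates whether $a$ precedes $b$ in a ranking. Place the objects in rank order at the leaves of a balanced binary tree. Let $x_a$ indicate the nodes having $a$ in their left subtree, and $x'_b$ those having $b$ in their right subtree. This gives $\beta=\lceil\log_2n\rceil$ and $\tau=2n\beta$.

Both problems thus admit regret $\varepsilon T+n^{1+o(1)}/\varepsilon$ in time $n^{o(1)}/\varepsilon^2$ per trial.

For the square loss we obtain a relative loss bound of the kind proved in [1].

**Corollary 4.2** *Let $y_t\in[-1,1]$ and $c,\varepsilon\in(0,1]$. In time $s\beta^2n^{o(1)}/(c\varepsilon)^2$ per trial, the learner achieves*
$$\sum_{t\le T}(\hat y_t-y_t)^2\le(1+c)\sum_{t\le T}(\langle U,X_t\rangle-y_t)^2+\frac{64\gamma^2\beta\tau}c+c\,\varepsilon^2T .$$

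**Proof** Denote the two total losses by $\mathcal L$ and $\mathcal L_U$. Take $g_t=(\hat y_t-y_t)/2$ and $\sigma=\varepsilon/2$. Convexity and (7) give
$$\mathcal L-\mathcal L_U\le4\sum_tg_t(\hat y_t-\langle U,X_t\rangle)\le8\gamma\tau/\eta+2\gamma\beta\eta(\mathcal L+\varepsilon^2T).$$
Choose $\eta$ so that $2\gamma\beta\eta=c/(1+c)$. Rearranging and using $(1+c)^2\le4$ proves the claim. ∎

The last corollary concerns learners that update only after a mistake.

**Corollary 4.3** *Let $0<\rho\le1$, $\sigma=1$ and $\eta=\rho/(4\gamma\beta)$. Suppose that the learner makes $M\le T$ updates, and that all but at most $\nu$ of them satisfy $g_t(\hat y_t-\langle U,X_t\rangle)\ge\rho$. Then*
$$M\le16\gamma^2\beta\tau/\rho^2+6\nu/\rho .$$
*Each trial takes time $s\beta^2n^{o(1)}/\rho^2$.*

**Proof** Every term on the left of (7) is at least $-2$. Hence $\rho M-3\nu\le8\gamma^2\beta\tau/\rho+\rho M/2$. ∎

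## 5 Learning from Distance Measurements

We now return to the application of [1], and require *relative* accuracy, so that small distances are learned as well as large ones. Let $D_{ab}$ be the squared distances among $n$ points in a Euclidean space of any dimension. Assume that $1\le D_{ab}\le\Delta$ for $a\ne b$, where $\Delta$ is known. Fix $\varepsilon\in(0,1]$. Two kinds of trials may be mixed arbitrarily.

**Quantitative trials** The learner receives a pair $a\ne b$, announces an estimate $\hat D$, and sees a measurement $y>0$. It makes a mistake if $|\ln(\hat D/y)|>\varepsilon$. The trial is *clean* if $|\ln(y/D_{ab})|\le\varepsilon/2$.

**Qualitative trials** The learner receives two pairs of distinct objects and guesses which pair is closer. It makes a mistake if its guess differs from the reported answer. The trial is *clean* if the pair reported as closer has a value of $D$ smaller by a factor of at least $e^\varepsilon$.

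**Theorem 5.1** *Let $J=1+\lceil\log_2\Delta\rceil$, and suppose that $T,J,1/\varepsilon,1/\delta$ are polynomially bounded in $n$. There is a randomized learner that takes time $n^{o(1)}J^3/\varepsilon^2$ per trial and has the following guarantee. With probability at least $1-\delta$, for every $D$ as above, its number of mistakes in $T$ adaptively chosen trials is at most*
$$n^{1+o(1)}J^3/\varepsilon^2+96J\nu/\varepsilon ,$$
*where $\nu$ is the number of trials that are not clean for $D$.*

**Proof** For $0\le j<J$, the Gaussian kernel $K_j(a,b)=\exp(-D_{ab}/2^j)$ is positive semidefinite with unit diagonal [16]. Let $U$ be the block diagonal matrix with these $J$ blocks. It has order $nJ$ and is $(1,2nJ)$-bounded.

Let $X^{ab}$ have the entry $1/J$ in position $(a,b)$ of each diagonal block, and zero elsewhere. Then $\langle U,X^{ab}\rangle=\varphi(D_{ab})$, where
$$\varphi(y)=\frac1J\sum_{j<J}e^{-y/2^j}.$$
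For each $y\in[1,\Delta]$, some $j<J$ has $y/2^j\in[1/2,1]$. Since $ze^{-z}\ge1/4$ on that interval, $-y\varphi'(y)\ge1/(4J)$. Therefore
$$\varphi(y)-\varphi(y')\ge\frac{\ln(y'/y)}{4J}\qquad\text{for }1\le y\le y'\le\Delta. \tag{9}$$
We run the learner of Corollary 4.3 with $\rho=\varepsilon/(16J)$ and $s=2J$, updating only after mistakes.

In a quantitative trial, use the instance $X^{ab}$ and obtain the prediction $\hat y$. Define $D^*\in[1,\Delta]$ so that $\varphi(D^*)$ is the point of $[\varphi(\Delta),\varphi(1)]$ nearest to $\hat y$. Bisection finds $\hat D$ with $|\ln(\hat D/D^*)|\le\varepsilon/4$ in time $O(J\ln(2J/\varepsilon))$. After a mistake, use $g=-1$ if $\hat D>y$ and $g=1$ otherwise.

Suppose that the trial is clean and $\hat D>e^\varepsilon y$. Then $D^*\ge e^{\varepsilon/4}D_{ab}>1$, so $\hat y\le\varphi(D^*)$. By (9), $\hat y\le\varphi(D_{ab})-\rho$. Symmetrically, $\hat D<e^{-\varepsilon}y$ implies $\hat y\ge\varphi(D_{ab})+\rho$. In both cases $g(\hat y-\langle U,X^{ab}\rangle)\ge\rho$.

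In a qualitative trial with pairs $(a,b)$ and $(a',b')$, use $X=(X^{ab}-X^{a'b'})/2$. Guess the first pair exactly when $\hat y>0$. After a mistake, use $g=-1$ if the first pair was reported closer and $g=1$ otherwise. Then $g\hat y\ge0$. If the trial is clean, (9) gives $-g\langle U,X\rangle\ge\varepsilon/(8J)\ge\rho$.

Corollary 4.3 now gives both bounds. ∎

The theorem covers any dissimilarity that is a squared Euclidean distance. Examples are $\ell_1$ distances, tree metrics and effective resistances. For polynomial $\Delta$ and clean trials, it gives $n^{1+o(1)}/\varepsilon^2$ mistakes in time $n^{o(1)}/\varepsilon^2$ per trial. A standard random-sign construction shows that this mistake bound is almost optimal, regardless of running time.

**Proposition 5.2** *Let $n^{-1/2}\le\varepsilon\le1/2$ and $\Delta=6$. Every learner makes $\Omega(n/\varepsilon^2)$ expected mistakes on some sequence of at most $n^2$ exact quantitative measurements.*

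**Proof** Let $r=\lfloor1/(4\varepsilon^2)\rfloor$, so that $1\le r\le n/4$. Take the points $e_1,\dots,e_r$ and
$$x_a=e_a+r^{-1/2}\sum_{i\le r}\xi_{ai}e_i\qquad(r<a\le n),$$
where the $\xi_{ai}$ are independent uniform signs. All squared distances lie in $[1,6]$, and $\|x_a-e_i\|^2=3-2\xi_{ai}/\sqrt r$. The logarithms of the two possible values differ by at least $4/(3\sqrt r)>2\varepsilon$. Present each of these $r(n-r)$ pairs once. Each trial is then a mistake with probability at least $1/2$. ∎

## 6 Conclusion

For sparse instances and polynomial horizons, the statistical advantage of matrix exponential updates does not require polynomial time per trial. At fixed accuracy, a hierarchy of delayed updates retains this advantage up to a subpolynomial factor and takes subpolynomial time per trial, even against an adaptive adversary.

The result is asymptotic, and we have not studied its practical speed or its behavior in finite precision. Two further questions remain open. The first is whether both the time and the overhead in regret can be made polylogarithmic. The second is whether the same speed is possible for a learner that must predict with a positive semidefinite matrix of bounded diagonal.
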